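\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{cleveref}
\newtheorem{observation}{Observation}
\AtEndEnvironment{proof}{\phantom{}\qed}
\newcommand{\miniheading}[1]{\smallskip\noindent\textbf{#1}.}

\title{Cut Trees of Undirected Graph Templates with Group Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
A graph with a large symmetry group can be described by an exponentially smaller template. Choosing a single source and a single sink breaks this symmetry. We show that, for weighted undirected graphs, all maximum flow values and a minimum cut for every pair of vertices can nevertheless be obtained from the template. Given an oracle for the orders of subgroups, we compute a cut tree of the entire graph with a number of operations polynomial in the size of the template. The tree is itself a \emph{parametric graph template} of linear size. This gives polynomial-time algorithms for permutation groups and for products of cyclic groups, and in particular for undirected parametric graph templates whose sibling edges are cyclic shifts. In contrast, with directed edges or with a second source, maximum flow is PSPACE-complete already for one cyclically repeated template.
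\end{abstract}

\section{Introduction}

Execution graphs of loop programs and interconnection networks consist of many copies of a small pattern. A minimum cut in such a graph bounds the data that two parts of a computation exchange, or the bandwidth between two machines. Since the number of copies can be exponential in the length of the description, one wants to find the cut without building the graph.

Ben-Nun, Gianinazzi, Hoefler, and Oltchik~\cite{BGHO23} achieve this for \emph{parametric graph templates}, which describe nested repetition. In their basic model, the copies of a pattern communicate only through the enclosing pattern. To express grids and convolutions, they add \emph{sibling edges}, which join copy $j$ to, for example, copy $j+\Delta \bmod P$. If all copies of the source and of the sink are terminals, then some minimum cut treats all copies alike, and scaling the weights of the template solves the problem.

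The difficult case is a flow between two \emph{individual} vertices. Repeat one vertex $q^2$ times, and join $j$ to $j+1$ with weight $1$ and to $j+q$ with weight more than $2q$. The multiples of $q$ form a cut of value $2q$ between $0$ and $1$, so no minimum cut between these vertices contains a heavy edge. Both sides of every such cut are therefore exponentially large in the input length, and no nontrivial shift fixes the terminals. It is stated in~\cite[Section~5]{BGHO23} that the algorithm for individual terminals extends to sibling edges. However, that algorithm splits off one copy and treats the others as interchangeable, which sibling edges prevent. We will see that the statement fails for directed templates unless $\mathrm{P}=\mathrm{PSPACE}$.

In this work, we solve the undirected problem, for all pairs of vertices at once and for every finite symmetry group in which orders of subgroups can be computed.

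\subsection{Group Templates}

A \emph{group template} consists of a finite group $\Gamma$ and a \emph{template graph} $G=(V,E)$ with positive rational edge weights $w$. Loops and parallel edges are allowed. Every edge $e$ is written as an ordered pair $(u,v)$ and has a \emph{label} $g_e\in\Gamma$. Every vertex $v$ has a \emph{vertex group} $\Gamma_v\le\Gamma$. Groups are given by lists of generators, and the list for $\Gamma$ is nonempty. We write $n=|V|$, and $m$ for the number of edges plus the number of listed generators.

The \emph{cover} is the undirected graph on $\Omega=V\times\Gamma$ that has, for each edge $e=(u,v)$ and each $x\in\Gamma$, a \emph{copy} of $e$ of weight $w(e)$ between $(u,x)$ and $(v,xg_e)$. The \emph{instantiation} arises from the cover by merging each set $\{v\}\times x\Gamma_v$ into one vertex, called an \emph{instance} of $v$. With trivial vertex groups, this is the voltage graph construction~\cite{GT87}. In \Cref{sec:models} we show that every finite weighted undirected graph with a group of automorphisms is an instantiation of its quotient.

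\subsection{Related Work}

\miniheading{Templates and Symmetric Programs}
Without sibling edges, maximum flows and global minimum cuts of parametric graph templates take polynomial time~\cite{BGHO20,BGHO23}. A symmetric linear program can be solved on its orbits~\cite{BHJ13}. For flows, this exploits only the symmetries that preserve the terminals.

\miniheading{Periodic Graphs}
Directed covers over products of cyclic groups are known as toroidal periodic graphs. H\"ofting and Wanke~\cite{HW94} count their strong components in polynomial time and show that reachability is NP-complete. Without wrap-around, path problems are PSPACE-complete~\cite{Wan93}.

\miniheading{Connectivity of Symmetric Graphs}
The idea of uncrossing a smallest minimum cut with its translates goes back to Watkins~\cite{Wat70} and Mader~\cite{Mad71}. Gao and Novick~\cite{GN07} compute the global vertex connectivity of a connected unweighted Cayley graph in polynomial time from its generators. Dunwoody~\cite{Dun13} proves that every finite network has a cut tree, possibly with extra nodes, that is invariant under all automorphisms. The existence of a symmetric cut tree is thus known. Our contribution is to compute one from the quotient. We know of no earlier polynomial-time algorithm for this, even for one pair of vertices in a template over a cyclic group.

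\miniheading{Group-Labelled Graphs}
Linear programs that cover and pack rooted walks with a nontrivial label were developed for parameterized algorithms by Iwata, Wahlstr\"om, and Yoshida~\cite{IWY16}, Wahlstr\"om~\cite{Wah17}, and Iwata, Yamaguchi, and Yoshida~\cite{IYY18}. They extend the half-integral relaxation of multiway cut~\cite{GVY04}. \Cref{lem:packing} is an edge-weighted version of their half-integrality results, read as a statement about isolating cuts in the cover.

\subsection{Problem Statement}

The \emph{maximum single-$s$-$t$ flow} problem~\cite{BGHO23} concerns the flow between two given instances. We ask for its value and for a succinct description of a minimum cut. We do not compute the flow on individual edges.

A \emph{cut tree} answers this question for all pairs. It is an edge-weighted tree together with a map from the vertices of the graph to the nodes of the tree, with two properties. First, deleting a tree edge splits the vertices into a cut whose value is the weight of that edge. Second, for any two distinct vertices, one of these cuts is a minimum cut between them. Unlike a Gomory--Hu tree~\cite{GH61}, it may have nodes to which no vertex is mapped. This allows it to be symmetric: the cut tree of a cycle is a star.

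We access $\Gamma$ through three \emph{group operations}: multiplication, inversion, and computing the order of the subgroup generated by a list of elements. Two order queries decide membership in a subgroup. These operations take polynomial time for permutation groups~\cite{FHL80} and for products of cyclic groups $\mathbb{Z}_{P_i}$ with each $P_i$ written in binary~\cite{KB79}.

\subsection{Our Results}

We compute a cut tree of the instantiation of any group template with a number of arithmetic and group operations that is polynomial in $n+m$ (\Cref{thm:main}). This number depends neither on $|\Gamma|$ nor on the weights. The tree is returned as a parametric graph template \emph{without} sibling edges on at most $n+m+1$ vertices. It also yields a global minimum cut and, for $k$ in binary, the value of a minimum $k$-cut within a factor $2-2/k$. The order queries cannot be avoided, because computing the order of a subgroup is a special case of the problem.

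Each cut in the tree is described by a subgroup and at most one coset per template vertex. If the subgroup is known, then a linear program (\emph{Walk Packing}) and a flow computation in a small graph find the cosets. The main obstacle is that there can be exponentially many subgroups. We overcome it with a technique called \emph{Subgroup Growing}: if the current subgroup is too small, then the heaviest coset in the dual solution lies in the subgroup we are looking for.

We then show that two natural extensions are intractable (\Cref{thm:hard}). For one repeated template with cyclic shifts, maximum single-$s$-$t$ flow is PSPACE-complete if the edges are directed. The undirected problem is PSPACE-complete with two sources and one sink. Lower bounds for template algorithms were posed as future work in~\cite{BGHO23}.

\section{Preliminaries}\label{sec:prelim}

\miniheading{Cuts}
For $A\subseteq\Omega$, the \emph{value} $d(A)$ is the total weight of the edges of the cover with exactly one end in $A$. A set \emph{separates} two vertices if it contains exactly one of them. We use two standard inequalities for undirected cuts:
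\begin{align}
d(A\cap A')+d(A\cup A')&\le d(A)+d(A'),\label{eq:sub}\\
d(A\setminus A')+d(A'\setminus A)&\le d(A)+d(A').\label{eq:posi}
\end{align}

\miniheading{Removing vertex groups}
Let $M=1+|\Gamma|\sum_e w(e)$. For every generator of every $\Gamma_v$, add a loop at $v$ with that label and weight $M$. Now $d(A)<M$ holds exactly if $A$ is a union of instances, and then $d(A)$ is the value of the corresponding cut of the instantiation. It therefore suffices to study the cover. In \Cref{sec:trees}, we assume that these loops have been added. We also pad $G$ to exactly $m$ edges with loops labelled $1$, whose copies cross no cut.

\miniheading{Translates}
An element $h\in\Gamma$ acts on the cover as the automorphism $h(v,x)=(v,hx)$. The sets $hA$ are the \emph{translates} of $A$, and they form its \emph{orbit}. The \emph{stabilizer} of $A$ is the subgroup $\{h: hA=A\}$.

\miniheading{Walks}
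The label $g(Q)$ of a walk $Q$ in $G$ is the product of its edge labels in order, where an edge traversed backwards contributes $g_e^{-1}$. For each $x\in\Gamma$, a walk $Q$ from $u$ to $v$ \emph{lifts} to a walk from $(u,x)$ to $(v,xg(Q))$. As $x$ ranges over $\Gamma$, each traversal of $e$ in $Q$ uses every copy of $e$ exactly once.

\miniheading{Blocks}
For a subgroup $K$, a nonempty set $U\subseteq V$, and elements $x=(x_v)_{v\in U}$, define the \emph{block}
\[
B(K,U,x)=\{(v,kx_v): v\in U,\ k\in K\}.
\]
Its stabilizer is $K$, and its distinct translates are disjoint. Conversely, a nonempty set whose distinct translates are disjoint is a block: if it contains $(v,z)$ and $(v,z')$, then $z'z^{-1}$ stabilizes it.

An edge $e=(u,v)$ is \emph{internal} to $B=B(K,U,x)$ if $u,v\in U$ and $x_ug_ex_v^{-1}\in K$. Let $c_B(e)=0$ if $e$ is internal. Otherwise, let $c_B(e)\in\{0,1,2\}$ be the number of ends of $e$ in $U$, where a loop has two ends. Exactly $|K|\,c_B(e)$ copies of $e$ cross $B$, so
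\begin{equation}\label{eq:value}
d(B)=|K|\;c_B\cdot w .
\end{equation}

\miniheading{Computing with blocks}
We store a block by $U$, $x$, and generators of $K$. A vertex $(v,z)$ lies in it exactly if $v\in U$ and $zx_v^{-1}\in K$. Its translate by $h$ is $B(hKh^{-1},U,hx)$. For $v\in U$, the translate by $zx_v^{-1}$ is the only one that contains $(v,z)$. The block is contained in a block $B'$ exactly if $K$ stabilizes $B'$ and all $(v,x_v)$ lie in $B'$. Hence, polynomially many operations suffice to compute sizes and values, and to test membership, containment, and whether two blocks are translates.

\section{Templates of Loop Programs and Networks}\label{sec:models}

We first show which graphs the model captures.

\miniheading{Symmetric graphs}
Let $\Gamma$ act by automorphisms on a finite weighted undirected graph. Choose one vertex $v$ from each vertex orbit and let $\Gamma_v$ be its stabilizer. Each edge orbit contains an edge between a chosen vertex $u$ and the image $g_ev$ of a chosen vertex $v$. Represent the orbit by an edge $e=(u,v)$ with label $g_e$, whose weight is the total weight of the orbit divided by $|\Gamma|$. The copies of $e$ cover all edges of the orbit equally often. After adding up parallel edges, the instantiation is the given graph.

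\miniheading{Parametric graph templates}
A parametric graph template~\cite{BGHO23} is a graph with a laminar family of vertex sets $T_i$, called templates, and positive integer parameters $P_i$. The root template contains all vertices and has parameter $1$. An instance of a vertex is a choice of an index in $\mathbb{Z}_{P_i}$ for each template $T_i$ containing it. An ordinary edge joins all instances of its ends that agree on their common indices. A sibling edge has two ends with the same innermost template $T_i$, and it applies a bijection to the index of $T_i$. It is a \emph{shift} if this bijection is $j\mapsto j+\Delta\bmod P_i$.

Suppose that all edges are undirected and all sibling edges are shifts. Take $\Gamma=\prod_i\mathbb{Z}_{P_i}$, and let $\Gamma_v$ be the product of the factors with $v\notin T_i$. Label ordinary edges with the identity and shifts with $\Delta$ in coordinate $i$. Each instance of an edge $e$ then corresponds to $\prod_i P_i$ copies, where $i$ ranges over the templates that contain neither end of $e$. Divide $w(e)$ by this number.

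\begin{observation}\label{obs:pgt}
An undirected parametric graph template whose sibling edges are shifts can be converted in polynomial time into a group template over $\prod_i\mathbb{Z}_{P_i}$ with the same instances and the same cut values.
\end{observation}

The bound on the data movement of a partition in~\cite[Observation~1]{BGHO23} counts crossing edges in both directions, so undirected cuts are the ones that minimize it. Vertex groups can also express data reuse that is not nested. In a matrix product over indices $(i,j,k)$, the vertex for $A[i,k]$ has the $j$-axis as its group, and the vertex for $B[k,j]$ has the $i$-axis.

Finally, consider a single edge $(u,v)$ of weight $1$ with $\Gamma_u=K$ and $\Gamma_v=\Gamma$. The instantiation is a star whose edges have total weight $|K|$ each.

\begin{observation}
Computing the order of a subgroup of $\Gamma$ reduces to maximum single-$s$-$t$ flow in group templates over $\Gamma$.
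\end{observation}

\section{Template Cut Trees}\label{sec:trees}

We begin by identifying a laminar family of blocks that contains a minimum cut for every pair. Next, we find the stabilizers of these blocks, and then the blocks themselves. Finally, we assemble them into a template.

\subsection{Tight Sets}

The \emph{key} of a set $A\subseteq\Omega$ is the pair $(d(A),|A|)$, and keys are compared lexicographically. A set $S$ is \emph{tight for $(a,b)$} if it contains $a$ but not $b$ and has the smallest key among all sets that separate $a$ and $b$. Any two distinct vertices have a tight set for $(a,b)$ or for $(b,a)$, and translates of tight sets are tight. If $S$ is tight for $(a,b)$, then
\begin{equation}\label{eq:strict}
d(A)>d(S)\qquad\text{whenever } a\in A\subsetneq S .
\end{equation}
The next lemma is the form of Dunwoody's theorem~\cite{Dun13} that we need.

\begin{lemma}\label{lem:laminar}
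Any two tight sets are disjoint or nested. In particular, every tight set is a block.
\end{lemma}

\begin{proof}
Let $S$ and $S'$ be tight for $(a,b)$ and $(a',b')$, with values $\lambda$ and $\lambda'$. Suppose that $S\cap S'$, $D=S\setminus S'$, and $D'=S'\setminus S$ are all nonempty. If $a\in D$ and $a'\in D'$, then \eqref{eq:strict} gives $d(D)>\lambda$ and $d(D')>\lambda'$, contradicting \eqref{eq:posi}. By symmetry, we may assume $a\in S\cap S'$.

Then $d(S\cap S')>\lambda$, so \eqref{eq:sub} gives $d(S\cup S')<\lambda'$. Thus $S\cup S'$ does not separate $a'$ and $b'$. This means that $b'\in D$, and so $d(D)\ge\lambda'$.

We claim that $b\in D'$. If $a'\in S\cap S'$, this follows by the symmetric argument. If $a'\in D'$, then $d(D')>\lambda'$, and \eqref{eq:posi} gives $d(D)<\lambda$. Hence $d(S\cup S')<\lambda'\le d(D)<\lambda$, so $S\cup S'$ does not separate $a$ and $b$. The claim follows, and with it $d(D')\ge\lambda$.

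Now \eqref{eq:posi} forces $d(D)=\lambda'$ and $d(D')=\lambda$. Since tight sets have the smallest keys, $|D|\ge|S'|>|D'|\ge|S|>|D|$, a contradiction.

Distinct translates of a tight set have the same size, so they are not nested. They are therefore disjoint.
\end{proof}

The second lemma says that it is strictly more expensive to separate $a$ from its translates inside a tight set than to cut off the whole set.

\begin{lemma}\label{lem:inner}
Let $S$ be tight for $(a,b)$ and let $h$ stabilize $S$. If a set $I$ contains $a$ but not $ha$, then $d(I)>d(S)$.
\end{lemma}

\begin{proof}
Suppose $b\notin I$. Then $S\cup I$ separates $a$ and $b$, so $d(S\cup I)\ge d(S)$. As $ha\in S\setminus I$, we have $d(S\cap I)>d(S)$ by \eqref{eq:strict}. Now apply \eqref{eq:sub}.

Suppose $b\in I$. Then $I\setminus S$ separates $a$ and $b$, so $d(I\setminus S)\ge d(S)$. The set $S=hS$ is also tight for $(ha,hb)$, and $ha\in S\setminus I\subsetneq S$. Hence $d(S\setminus I)>d(S)$ by \eqref{eq:strict}. Now apply \eqref{eq:posi}.
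\end{proof}

\subsection{Walk Packing}

Fix a template vertex $s$. For a subgroup $K$, call a set $A\subseteq\Omega$ \emph{$K$-isolating} if $\{x:(s,x)\in A\}=K$. Call a set \emph{$s$-tight} if it is tight for $((s,1),b)$ for some $b$. Every tight set is a translate of an $s$-tight set for some $s$. By \Cref{lem:laminar}, an $s$-tight set with stabilizer $H$ is $H$-isolating.

A \emph{packing} assigns weights $y_Q\ge0$ to finitely many closed walks $Q$ at $s$ in $G$ such that $\sum_Q y_Q\chi_Q(e)\le w(e)$ for every edge $e$. Here $\chi_Q(e)$ is the number of times $Q$ traverses $e$. We write $|y|=\sum_Qy_Q$. One packing gives lower bounds for all subgroups at once, which is what will let us move from one subgroup to the next.

\begin{lemma}\label{lem:weak}
For every packing $y$, every subgroup $H$, and every $H$-isolating set $A$,
\[
d(A)\ \ge\ 2|H|\sum_{Q:\ g(Q)\notin H}y_Q .
\]
\end{lemma}

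\begin{proof}
Give weight $y_Q$ to each of the $|\Gamma|$ lifts of $Q$. Every copy of an edge $e$ then carries total weight at most $w(e)$. Let $g(Q)\notin H$. The lifts that start at $(s,x)$ with $x\in H$ lead from $A$ to its complement. Those with $x\in Hg(Q)^{-1}$ lead from the complement to $A$. These are $2|H|$ distinct lifts, and each crosses the cut.
\end{proof}

A closed walk at $s$ \emph{escapes} $K$ if its label is not in $K$.

\miniheading{Algorithm: Walk Packing}
Given $s$ and $K$, proceed as follows.
\begin{enumerate}
\item Minimize $w\cdot\ell$ over edge lengths $\ell\ge0$, subject to $\chi_Q\cdot\ell\ge2$ for all escaping walks $Q$ that traverse each edge at most twice. Also compute an optimal dual solution $y$.
\item Compute a shortest-path tree from $s$ under $\ell$ in the component of $s$ in $G$. Let $\delta(v)$ be the distance to $v$, and let $x_v$ be the label of the tree path to $v$.
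\item Among the at most $n$ distinct blocks $I_\rho=B(K,\{v:\delta(v)<\rho\},x)$ with $0<\rho<1$, let $I$ have the smallest value. Return $I$ and $y$.
\end{enumerate}

\begin{lemma}\label{lem:packing}
Walk Packing returns a $K$-isolating block $I$ and a packing $y$ of walks that escape $K$ with $d(I)=2|K||y|$. In particular, $I$ has minimum value among all $K$-isolating sets. The number of operations is polynomial in $n$, $m$, and the bit length of the weights.
\end{lemma}

\begin{proof}
For any lengths $\ell\ge0$, define $\delta$ and $x$ as in Step~2. Call an edge $e=(u,v)$ in the component of $s$ \emph{bad} if $x_ug_ex_v^{-1}\notin K$. Tree edges are not bad. A bad edge and the tree paths to its ends form an escaping walk $Q_e$ of length $\delta(u)+\ell(e)+\delta(v)$, which traverses each edge at most twice. The label of any closed walk at $s$ is the product of the elements $(x_ug_ex_v^{-1})^{\pm1}$ along it. Hence, every escaping walk contains a bad edge $e$, and it is at least as long as $Q_e$.

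Checking the walks $Q_e$ thus finds a violated constraint if there is one. All coefficients lie in $\{0,1,2\}$, and the program is feasible and bounded. Given such a separation oracle, the ellipsoid method finds in polynomial time an optimal solution, and an optimal dual solution supported on constraints returned by the oracle~\cite[Theorem~6.4.9 and Lemma~6.5.15]{GLS88}. The dual solution is a packing of escaping walks with $2|y|=w\cdot\ell$.

Every $I_\rho$ is $K$-isolating, because $\delta(s)=0$ and $x_s=1$. Choose $\rho$ uniformly from $(0,1)$. We claim that the expectation of $c_{I_\rho}(e)$ is at most $\ell(e)$ for every edge $e=(u,v)$. Outside the component of $s$, it is zero. If $e$ lies in the component and is not bad, then $c_{I_\rho}(e)$ is $1$ when $\rho$ falls between $\delta(u)$ and $\delta(v)$, and $0$ otherwise. The expectation is then at most $|\delta(u)-\delta(v)|\le\ell(e)$. If $e$ is bad, the expectation is
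\[
\max\{0,1-\delta(u)\}+\max\{0,1-\delta(v)\}.
\]
If both terms are positive, their sum is at most $\ell(e)$ by the constraint for $Q_e$. Otherwise, it is at most $|\delta(u)-\delta(v)|\le\ell(e)$.

By \eqref{eq:value}, we get $d(I)\le|K|\,w\cdot\ell=2|K||y|$. \Cref{lem:weak} with $H=K$ gives equality and minimality.
\end{proof}

\subsection{Subgroup Growing}

Let $H$ be the unknown stabilizer of an $s$-tight set, and suppose that we know a proper subgroup $K$ of $H$. By \Cref{lem:inner}, the tight set is cheaper than every $K$-isolating set. The next lemma turns this inequality into a new element of $H$. The \emph{mass} of a left coset $gK$ is the sum of $y_Q$ over the walks with $g(Q)\in gK$.

\begin{lemma}\label{lem:grow}
Let $I$ and $y$ be returned by Walk Packing for $K$. Let $H\supsetneq K$ be a subgroup for which some $H$-isolating set $S$ has $d(S)<d(I)$. Then $|y|>0$, and every coset of maximum mass is contained in $H$.
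\end{lemma}

\begin{proof}
Let $r=|H|/|K|\ge2$, and let $\mu$ be the total mass of the cosets outside $H$. By \Cref{lem:weak,lem:packing},
\[
2|H|\mu\ \le\ d(S)\ <\ d(I)\ =\ 2|K||y| .
\]
So $|y|>0$ and $\mu<|y|/r$. The cosets inside $H$ therefore have total mass more than $(r-1)|y|/r$. The coset $K$ has mass $0$, because all walks escape $K$. One of the other $r-1$ cosets inside $H$ thus has mass more than $|y|/r$. This exceeds $\mu$, and hence the mass of every coset outside $H$.
\end{proof}

The choice of the coset does not depend on $H$. Starting from the trivial group and repeatedly adding a heaviest coset, we therefore pass through the stabilizers of \emph{all} $s$-tight sets within $\log_2|\Gamma|$ steps. Two refinements make the number of operations independent of $|\Gamma|$ and of the weights.

\miniheading{Seeds}
Sort the edges so that $w(e_1)\ge\dots\ge w(e_m)$. For $0\le j\le m$, let $C_j$ be the component of $(s,1)$ in the spanning subgraph of the cover formed by the copies of $e_1,\dots,e_j$. Translations permute the components, so $C_j$ is a block. Its stabilizer $K_j$ consists of the labels of the closed walks at $s$ that use only $e_1,\dots,e_j$. To obtain generators, take a spanning tree of the component of $s$ in $(V,\{e_1,\dots,e_j\})$ with path labels $x_v$, and list $x_ug_ex_v^{-1}$ for every edge $e=(u,v)$ of that component.

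\begin{lemma}\label{lem:seed}
If $H$ is the stabilizer of an $s$-tight set $S$, then $K_j\le H$ and $|H|\le2m|K_j|$ for some $j$.
\end{lemma}

\begin{proof}
Let $j\ge 0$ be maximal such that no copy of $e_1,\dots,e_j$ crosses $S$. Then $C_j\subseteq S$, so $K_j\le H$. If $j=m$, then $d(C_j)=0$, and \eqref{eq:strict} gives $C_j=S$. Otherwise, $c_S(e_{j+1})\ge1$, and \eqref{eq:value} and \eqref{eq:strict} give
\[
|H|\,w(e_{j+1})\ \le\ d(S)\ \le\ d(C_j)\ \le\ 2m\,|K_j|\,w(e_{j+1}).
\]
Dividing by $w(e_{j+1})$ proves the claim.
\end{proof}

\miniheading{Small weights}
Frank and Tardos~\cite{FT87} show the following. Given $w\in\mathbb{Q}^m$ and a positive integer $N$, one can compute an integer vector $\tilde w$ with $O(m^3+m^2\log N)$ bits per entry such that $z\cdot w$ and $z\cdot\tilde w$ have the same sign for all integer vectors $z$ with $\|z\|_1<N$. This takes a number of arithmetic operations polynomial in $m$ and $\log N$, on numbers of polynomial length. We use $N=4m^2+1$. Taking unit vectors for $z$ shows that $\tilde w$ is positive.

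\miniheading{Algorithm: Subgroup Growing}
For each $j=0,\dots,m$, set $K=K_j$ and repeat the following $1+\lfloor\log_2(2m)\rfloor$ times.
\begin{enumerate}
\item Run Walk Packing for $s$ and $K$ with the weights $\tilde w$, and record the block $I$.
\item If $|y|>0$, choose a coset $gK$ of maximum mass and replace $K$ by $\langle K,g\rangle$.
\end{enumerate}
Values and tightness continue to refer to the original weights $w$.

\begin{lemma}\label{lem:stab}
If $H$ is the stabilizer of an $s$-tight set $S$, then Subgroup Growing records a block that has minimum value among all $H$-isolating sets.
\end{lemma}

\begin{proof}
Take $j$ from \Cref{lem:seed}. Consider a round with $K_j\le K\subsetneq H$, and let $r=|H|/|K|\le2m$. The recorded block $I$ contains $(s,1)$, but not $(s,h)$ for $h\in H\setminus K$. By \Cref{lem:inner}, $d(S)<d(I)$. By \eqref{eq:value}, this says $(r\,c_S-c_I)\cdot w<0$. The vector $r\,c_S-c_I$ is integral and has $1$-norm at most $4m^2$. Hence, $S$ is also cheaper than $I$ under $\tilde w$. By \Cref{lem:grow} for the weights $\tilde w$, the round replaces $K$ by a subgroup of $H$ that is at least twice as large.

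After at most $\lfloor\log_2(2m)\rfloor$ such rounds, we have $K=H$. The next round records a block $I$ that is a minimum $H$-isolating set under $\tilde w$. By \Cref{lem:packing} for the weights $w$, some block $I^*$ with stabilizer $H$ is a minimum $H$-isolating set under $w$. We have $(c_I-c_{I^*})\cdot\tilde w\le0$ and $\|c_I-c_{I^*}\|_1\le2m$. It follows that $d(I)\le d(I^*)$.
\end{proof}

\subsection{Cutting Inside a Block}

A recorded block fixes the subgroup and the cosets. It remains to choose which template vertices to keep, and this is an ordinary minimum cut problem.

\miniheading{Algorithm: Candidates}
For each $s\in V$ and each block $I=B(K,U,x)$ recorded by Subgroup Growing for $s$:
\begin{enumerate}
\item Build a graph $G_I$ on $U\cup\{\bot\}$. Keep the edges that are internal to $I$. For every other edge $e$, join each of its ends in $U$ to $\bot$ by an edge of weight $w(e)$.
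\item For each vertex $t\ne s$ of $G_I$, including $\bot$, compute the unique smallest source side $U_t$ of a minimum cut between $s$ and $\{t,\bot\}$. Output $B(K,U_t,x)$ as a \emph{candidate}.
\end{enumerate}

\begin{lemma}\label{lem:cand}
Every tight set is a translate of a candidate.
\end{lemma}

\begin{proof}
It suffices to consider a set $S$ that is tight for $((s,1),b)$. Let $H$ be its stabilizer, and let $I=B(H,U,x)$ be the block from \Cref{lem:stab}. The set $S\cup I$ is $H$-isolating, so $d(S\cup I)\ge d(I)$. By \eqref{eq:sub}, $d(S\cap I)\le d(S)$, and \eqref{eq:strict} gives $S\subseteq I$. As $S$ is invariant under $H$, we have $S=B(H,U_S,x)$ for some $U_S\subseteq U$.

If $b\in I$, let $t$ be the template vertex of $b$. Otherwise, let $t=\bot$. In both cases $t\notin U_S$. For every $U'\subseteq U$ that contains $s$ and not $t$, the block $B(H,U',x)$ separates $(s,1)$ and $b$. Its size is $|H||U'|$, and by \eqref{eq:value}, its value is $|H|$ times the value of $U'$ in $G_I$. The set $S$ has the smallest key among these blocks, so $U_S=U_t$.
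\end{proof}

\subsection{Assembling the Tree}

Let $\mathcal{L}$ be the family of tight sets of value less than $M$. Its members are unions of instances, and it contains a minimum cut for any two distinct instances. We need to discard the candidates that are not in $\mathcal{L}$.

Let $\mathcal{F}\subseteq\mathcal{L}$ be a union of orbits, given by one block per orbit. For $a\in\Omega$, let $\nu_{\mathcal F}(a)$ be the smallest member of $\mathcal{F}\cup\{\Omega\}$ that contains $a$. We can compute it, since each given block has at most one translate containing $a$, and $\Omega$ is a block with stabilizer $\Gamma$. The \emph{class} $Z_{\mathcal F}(a)=\{b:\nu_{\mathcal F}(b)=\nu_{\mathcal F}(a)\}$ consists of the vertices that no member of $\mathcal{F}$ separates from $a$. If $\nu_{\mathcal F}(a)=B(K,U,x)$, then the class is a $K$-invariant subset of this block. So it equals $B(K,U',x)$ for some $U'\subseteq U$, and we find $U'$ by evaluating $\nu_{\mathcal F}$ at the vertices $(v,x_v)$.

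\miniheading{Algorithm: Filtering}
Process the candidates $C=B(K,U,x)$ of value less than $M$ in order of increasing key.
\begin{enumerate}
\item Let $\mathcal{F}$ consist of the translates of the kept candidates of strictly smaller key.
\item Keep $C$ if $Z_{\mathcal F}((v,x_v))\not\subseteq C$ for some $v\in U$, unless a translate of $C$ has already been kept.
\end{enumerate}

\begin{lemma}\label{lem:filter}
Filtering keeps one block from each orbit of $\mathcal{L}$ and nothing else. There are at most $n+m$ such orbits.
\end{lemma}

\begin{proof}
By induction and \Cref{lem:cand}, $\mathcal{F}$ is the family of all tight sets whose key is smaller than that of $C$. Suppose that $C$ contains $a$ and not $b$. Then $C$ is tight for $(a,b)$ exactly if no member of $\mathcal{F}$ separates $a$ and $b$. So $C$ is tight exactly if $Z_{\mathcal F}(a)\not\subseteq C$ for some $a\in C$. Since $C$ and $\mathcal{F}$ are invariant under $K$, it suffices to test the vertices $a=(v,x_v)$.

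At most $n$ orbits consist of singletons. Let $S\in\mathcal{L}$ be tight for $(a,b)$ with $|S|\ge2$. The component of $a$ in the subgraph induced by $S$ has value at most $d(S)$, so $S$ is connected by \eqref{eq:strict}. The maximal members of $\mathcal{L}$ properly contained in $S$, together with the remaining single vertices, partition $S$ into at least two parts. Some copy of an edge $e$ joins two of these parts, and $S$ is the smallest member of $\mathcal{L}$ that contains both its ends. All copies of $e$ are translates of each other, so $e$ determines the orbit of $S$. This leaves at most $m$ further orbits.
\end{proof}

\begin{theorem}\label{thm:main}
A cut tree of the instantiation of a group template can be computed deterministically with a number of arithmetic and group operations polynomial in $n+m$. The tree is given as a parametric graph template without sibling edges that has at most $n+m+1$ vertices, each annotated with a block. Within the same bound, one obtains a global minimum cut, and the maximum flow value and a minimum cut between any two given instances.
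\end{theorem}

\begin{proof}
By \Cref{lem:laminar}, inclusion turns $\mathcal{L}\cup\{\Omega\}$ into a tree with root $\Omega$. Give the edge from $S$ to its parent the weight $d(S)$, and map the instance containing $a$ to $\nu_{\mathcal L}(a)$. Deleting the edge above $S$ splits off exactly the instances in $S$. Since $\mathcal{L}$ contains a minimum cut for every pair, this is a cut tree.

Translations act as automorphisms of this rooted tree, so the orbits of its nodes again form a rooted tree. Let $S$ have parent $S'$, and let $H$ and $H'$ be their stabilizers. Then $H\le H'$, and a translate $hS$ is a child of $S'$ exactly if $h\in H'$. So $S'$ has exactly $|H'|/|H|$ children in the orbit of $S$. Take the tree of orbits as the template graph. For the orbit of each $S\in\mathcal{L}$, create a template that consists of this orbit and its descendants and has parameter $|H'|/|H|$. By induction from the leaves, an instance of this template is isomorphic to the subtree rooted at $S$. Hence, the instantiation is the cut tree.

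\Cref{lem:filter} provides one block per orbit and the size bound. The parent of a block is the smallest member of $\mathcal{L}\cup\{\Omega\}$ that properly contains it. We find it among the at most $n+m+1$ members containing any fixed vertex of the block. To answer a query for $a$ and $b$, list the members of $\mathcal{L}$ that contain $a$ or $b$, and return a cheapest one that separates them. A cheapest member of $\mathcal{L}$ is a global minimum cut.

In total, we run Walk Packing $O(nm\log(2m))$ times, on weights with $O(m^3)$ bits. Each run is followed by at most $n$ maximum flow computations in a graph with at most $n+1$ vertices and $2m$ edges, and these are strongly polynomial~\cite{Orl13}. Every subgroup has $O(m)$ generators. The remaining steps are polynomially many operations on blocks. All numbers have length polynomial in $n+m$, $\log|\Gamma|$, and the length of the weights.
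\end{proof}

Together with \Cref{sec:models}, this gives:

\begin{corollary}
Cut trees, maximum single-$s$-$t$ flow values, and global minimum cuts can be computed in polynomial time for group templates over permutation groups or over products of cyclic groups. This includes undirected parametric graph templates whose sibling edges are shifts, with arbitrary nesting depth and all numbers in binary.
\end{corollary}

The tree also bounds the cost of partitions into more parts. A \emph{minimum $k$-cut} is a partition of the instances into $k$ nonempty parts that minimizes the weight of the edges between the parts.

\begin{corollary}
For any $k\ge 2$ up to the number of instances, the value of a minimum $k$-cut can be approximated within a factor $2-2/k$, with a number of arithmetic and group operations polynomial in $n+m$.
\end{corollary}

\begin{proof}
The sum of the $k-1$ smallest weights in a Gomory--Hu tree lies between the optimum and $2-2/k$ times the optimum~\cite{SV95}. Each of these weights is the value of a member of $\mathcal{L}$. The number of weights that are at most $\theta$ is one less than the number of classes of $\mathcal{F}=\{S\in\mathcal{L}:d(S)\le\theta\}$. Every class is a translate of some $Z_{\mathcal F}((v,1))$, and a class with stabilizer $K$ has $|\Gamma|/|K|$ translates. We can thus count the classes for each of the at most $n+m$ relevant values $\theta$. This gives the multiplicity of every weight.
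\end{proof}

\section{Allowing Directed Edges or a Second Source}

Our algorithm relies on \eqref{eq:posi}, which fails in directed graphs, and on having only two terminals. We now show that neither restriction can be dropped unless $\mathrm{P}=\mathrm{PSPACE}$.

A \emph{single-loop template} is a parametric graph template with one template $T_1$ besides the root, in which all sibling edges are shifts. Its parameter $P$, its shifts, and its integer weights are written in binary. A directed edge $(u,v)$ with shift $\Delta$ leads from instance $x$ of $u$ to instance $x+\Delta\bmod P$ of $v$. The idea of the reduction is that directed edges let one source select an exponentially large set of instances, for example all those with a prescribed bit.

\begin{theorem}\label{thm:hard}
Deciding whether the maximum flow between given instances of a single-loop template is at least a given integer $F$ is PSPACE-complete in each of the following cases:
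\begin{enumerate}
\item The template graph is directed and acyclic, with one source and one sink.
\item The template graph is undirected, with two sources and one sink.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Directed edges.} Consider a deterministic Turing machine with $\kappa$ states and a tape of $N$ bits, whose head never leaves the tape. On the given input, it halts in state $\mathsf{acc}$ or $\mathsf{rej}$. With $N$ in unary, it is PSPACE-hard to decide whether it rejects. A configuration is a triple $(q,i,x)$ of a state, a head position $0\le i<N$, and tape contents $0\le x<2^N$. There are $L=(\kappa-1)N2^N$ configurations with $q\ne\mathsf{rej}$.

Let $P=2^N$. The sink $t$ is the only vertex outside $T_1$, and the source is instance $0$ of a vertex $s\in T_1$. Unless stated otherwise, edges have weight $1$ and shift $0$.
\begin{itemize}
\item For all $q$ and $i$, create a vertex $r_{q,i}$ with an edge to $t$. Its instance $x$ represents the configuration $(q,i,x)$.
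\item For all $i$ and $\beta\in\{0,1\}$, create a path with steps $0,\dots,N-1$ from $s$ to a vertex $p_{i,\beta}$. Step $i$ is one edge with shift $\beta2^i$. Every other step $j$ consists of two parallel edges with shifts $0$ and $2^j$. All these edges have weight $L$.
\item For all $q\ne\mathsf{rej}$, $i$, and $\beta$, create a vertex $l_{q,i,\beta}$ with an edge from $p_{i,\beta}$ and an edge to $r_{q,i}$. If $q\ne\mathsf{acc}$, suppose that the machine, on reading $\beta$, writes $\beta'$, enters $q'$, and moves to $i'$. Add an edge from $l_{q,i,\beta}$ to $r_{q',i'}$ with shift $(\beta'-\beta)2^i$.
\item For the initial configuration $(q_0,i_0,x_0)$, add an edge from $s$ to $r_{q_0,i_0}$ with shift $x_0$.
\end{itemize}
This template graph is acyclic and has polynomial size.

The source reaches instance $x$ of $p_{i,\beta}$ exactly if bit $i$ of $x$ equals $\beta$. So the reachable instances of the vertices $l_{q,i,\beta}$ correspond one-to-one to the $L$ non-rejecting configurations. Each can receive at most one unit of flow, which we call its \emph{token}, and the paths can supply all tokens simultaneously. A token can go to its own configuration or, if that is not accepting, to the successor configuration. The last edge supplies an extra token, which can only go to the initial configuration. Every configuration can pass one token to $t$. By integrality of flows, a flow of value $L+1$ exists exactly if all tokens can be placed on distinct configurations.

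The extra token occupies the initial configuration. This forces the token of that configuration onto its successor, and so on along the run. If the run accepts, the token of the last configuration cannot be placed. If the run rejects, the last configuration has no token of its own, and all tokens outside the run can stay on their own configurations. Hence, the flow is at least $F=L+1$ exactly if the machine rejects.

\emph{A second source.} We use the standard way of expressing a directed cut by undirected edges and terminal edges (cf.~\cite{PR75}). Add a second source $z$ outside $T_1$. Replace each edge $(u,v)$ inside $T_1$ by three undirected edges of the same weight: one between $u$ and $v$ with the same shift, one between $u$ and $t$, and one between $z$ and $v$. Make the edges into $t$ undirected and double their weight. Shifts are bijections, so every instance of an edge inside $T_1$ is replaced by its own three edges.

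Let $A$ contain both sources and not $t$. All three edges cross $A$ if the directed edge leaves $A$, and exactly one crosses otherwise. So the undirected value of $A$ is twice its directed value plus $PW$, where $W$ is the total weight of the template edges inside $T_1$. This reduces the first case to the second.

\emph{Membership in PSPACE.} Merge the sources, replace undirected edges by opposite directed edges, and replace each edge of weight $w$ by $w$ parallel edges. We must decide whether this graph has $F$ edge-disjoint paths from the source to the sink. Form a bipartite graph with a vertex for each edge on both sides, $F$ source vertices on the left, and $F$ sink vertices on the right. Join a left edge to its right copy, to the right edges that start at its head, and, if its head is the sink, to all sink vertices. Join the source vertices to the right edges that leave the source. The paths exist exactly if this graph has a perfect matching.

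The bipartite graph has exponential size, and adjacency in it can be decided in polynomial space. Bipartite perfect matching has uniform circuits of quasi-polynomial size and polylogarithmic depth~\cite{FGT16}, so it can be decided in polylogarithmic space. For our graph, this is polynomial space.
\end{proof}

In particular, the $O(mnh)$ bound of~\cite{BGHO23} for maximum single-$s$-$t$ flow, where $h$ is the nesting depth, does not extend to directed templates with sibling edges unless $\mathrm{P}=\mathrm{PSPACE}$. The result of~\cite{BGHO23} for the case where all instances of $s$ and $t$ are terminals is not affected.

\section{Conclusion}

We showed that minimum cuts between individual vertices of an undirected symmetric graph can be computed from its quotient, provided that orders of subgroups can be computed. One parametric graph template of linear size, with no sibling edges, holds a minimum cut for every pair. With directed edges or a second source, the problem is PSPACE-complete already for cyclic shifts.

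Several questions remain. Our algorithm uses the ellipsoid method, and a combinatorial version of Walk Packing could make it practical. We do not know whether some maximum flow can be evaluated edge by edge in polynomial time. Finally, \Cref{thm:hard} leaves open the complexity of the global minimum cut in directed templates with shifts.

\begin{thebibliography}{99}

\bibitem{BGHO20} Ben-Nun, T., Gianinazzi, L., Hoefler, T., Oltchik, Y.: Parametric graph templates: Properties and algorithms. arXiv:2011.07001 (2020)

\bibitem{BGHO23} Ben-Nun, T., Gianinazzi, L., Hoefler, T., Oltchik, Y.: Maximum flows in parametric graph templates. In: CIAC (2023). arXiv:2307.08420

\bibitem{BHJ13} B\"odi, R., Herr, K., Joswig, M.: Algorithms for highly symmetric linear and integer programs. Math. Program. 137 (2013)

\bibitem{Dun13} Dunwoody, M.J.: Structure trees and networks. arXiv:1311.3929 (2013)

\bibitem{FGT16} Fenner, S., Gurjar, R., Thierauf, T.: Bipartite perfect matching is in quasi-NC. In: STOC (2016). arXiv:1601.06319

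\bibitem{FT87} Frank, A., Tardos, \'E.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7 (1987)

\bibitem{FHL80} Furst, M., Hopcroft, J., Luks, E.: Polynomial-time algorithms for permutation groups. In: FOCS (1980)

\bibitem{GN07} Gao, S., Novick, B.: Fault tolerance of Cayley graphs. Ann. Comb. 11 (2007)

\bibitem{GVY04} Garg, N., Vazirani, V.V., Yannakakis, M.: Multiway cuts in node weighted graphs. J. Algorithms 50 (2004)

\bibitem{GH61} Gomory, R.E., Hu, T.C.: Multi-terminal network flows. J. SIAM 9 (1961)

\bibitem{GT87} Gross, J.L., Tucker, T.W.: Topological Graph Theory. Wiley (1987)

\bibitem{GLS88} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{HW94} H\"ofting, F., Wanke, E.: Polynomial time analysis of toroidal periodic graphs. In: ICALP. LNCS, vol. 820 (1994)

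\bibitem{IWY16} Iwata, Y., Wahlstr\"om, M., Yoshida, Y.: Half-integrality, LP-branching, and FPT algorithms. SIAM J. Comput. 45 (2016). arXiv:1310.2841

\bibitem{IYY18} Iwata, Y., Yamaguchi, Y., Yoshida, Y.: 0/1/all CSPs, half-integral $A$-path packing, and linear-time FPT algorithms. In: FOCS (2018). arXiv:1704.02700

\bibitem{KB79} Kannan, R., Bachem, A.: Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM J. Comput. 8 (1979)

\bibitem{Mad71} Mader, W.: Minimale $n$-fach kantenzusammenh\"angende Graphen. Math. Ann. 191 (1971)

\bibitem{Orl13} Orlin, J.B.: Max flows in $O(nm)$ time, or better. In: STOC (2013)

\bibitem{PR75} Picard, J.C., Ratliff, H.D.: Minimum cuts and related problems. Networks 5 (1975)

\bibitem{SV95} Saran, H., Vazirani, V.V.: Finding $k$ cuts within twice the optimal. SIAM J. Comput. 24 (1995)

\bibitem{Wah17} Wahlstr\"om, M.: LP-branching algorithms based on biased graphs. In: SODA (2017). arXiv:1610.06060

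\bibitem{Wan93} Wanke, E.: Paths and cycles in finite periodic graphs. In: MFCS (1993)

\bibitem{Wat70} Watkins, M.E.: Connectivity of transitive graphs. J. Combin. Theory 8 (1970)

\end{thebibliography}

\end{document}
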